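\documentclass[onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Ball}{\mathbb{B}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\tO}{\widetilde{\mathcal{O}}}
\newcommand{\tW}{\widetilde{\Omega}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\allowdisplaybreaks

\begin{document}
\title{Lower Bounds and Faster Splitting Schemes for Finite-Scenario
Generalized Equations When Only the Mean Is Assumed Lipschitz}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the inclusion $0\in A(x)+B(x)$ in $\R^n$, where $A$ is the mean of $m$
scenario maps and $B$ is maximal monotone with domain in the ball of radius $D$.
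As in the analysis of mini-batch splitting by Cui and Shanbhag, only the mean must
be monotone and $L$-Lipschitz on $\R^n$, and the variance at $x$ is at most
$\nu_1^2\|x\|^2+\nu_2^2$. We bound the number of scenario evaluations needed for an
expected Fitzpatrick gap of $\epsilon$. Let $K=LD^2/\epsilon$. Our lower bounds
assume that $K$ is large and $n\ge K^3\ln(mK)$.
(i) If $\nu_1D\le\nu_2$, this number is
$\Theta(\min\{mK,\,K+\nu_2^2D^2/\epsilon^2\})$, so no randomized method improves on
the order attained by mini-batches capped at one full pass.
(ii) If every scenario map is monotone on $\R^n$ and $\nu_1\le\sqrt nL$, then
$\tO(m+\sqrt{mn}\,K)$ evaluations and $\cO(K)$ resolvents suffice, with no
Lipschitz assumption on the scenarios. For $m\ge nK^2$, this replaces $K$ passes by
polylogarithmically many. The scheme evaluates scenarios far outside the domain of
$B$. When $\nu_2\ge\sqrt mLD$, every method that stays near the domain needs
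$\Omega(K)$ passes, and the better of the two schemes is optimal up to logarithms
unless $n/K<m<nK^2$, where a factor of at most $\sqrt K$ remains open.
(iii) If the scenario maps are gradients of convex functions on $\R^n$ and
$\nu_2\ge\sqrt mLD$, the complexity is
$\widetilde\Theta(m+\sqrt{m\min\{m,n\}K})$.
\end{abstract}

\section{Introduction}
\IEEEPARstart{M}{any} equilibrium and optimization models under uncertainty are
specified by a long but finite list of scenarios. With $m$ equally likely
scenarios, such a model leads to the stochastic generalized equation
\begin{align}\tag{SGE}
0\in T(x)\triangleq A(x)+B(x),\qquad A(x)\triangleq\frac1m\sum_{i=1}^mA_i(x),
\end{align}
where $A_i:\R^n\to\R^n$ and $B$ is maximal monotone with a tractable resolvent.

Cui and Shanbhag~\cite{cs} solve such problems, for general distributions, by
running Tseng's splitting method~\cite{tseng} with growing mini-batches. On a
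bounded domain, they reach a Fitzpatrick gap of $\epsilon$ with $\cO(1/\epsilon)$
resolvents and nearly $\cO(1/\epsilon^2)$ samples. Their hypotheses have three
features that matter here. Lipschitz continuity is imposed on the mean alone. It is
imposed on all of $\R^n$, even when the domain of $B$ is bounded. Finally, the
variance may grow quadratically in $\|x\|$.

In motivating their scheme, they compare it with finite-sum methods such as
SVRG~\cite{svrg} on problems with very many scenarios. We ask whether any method
can exploit the finite-sum structure under their hypotheses and do better than
mini-batching. In high dimension, and when the constant part of the variance bound
dominates, the answer is no. It changes if the scenario maps are themselves
monotone, and the faster scheme relies on the last two features above. Throughout,
$L$ is the Lipschitz constant of $A$, $D$ bounds the domain of $B$,
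$K\triangleq LD^2/\epsilon$, and a \emph{pass} means $m$ scenario evaluations.

\subsection{A motivating example}
Consider a scalar decision $x$ that incurs a smoothed recourse penalty in scenario
$i$ once it exceeds the level $(i-1)/m$. The marginal penalties and their mean are
\[
A_i(x)=\min\{1,\max\{0,mx-i+1\}\},\qquad A(x)=\min\{1,\max\{0,x\}\}.
\]
Each $A_i$ is monotone, $L=1$, and the variance is at most $1/4$. However, each
$A_i$ has Lipschitz constant $m$, and any $\bar L$ satisfying
\begin{align}\label{ms}
\frac1m\sum_{i=1}^m\|A_i(x)-A_i(y)\|^2\le\bar L^2\|x-y\|^2\qquad\forall x,y
\end{align}
is at least $\sqrt m$. The mean is regular because different scenarios are steep
in different places.

\subsection{Related work}
\noindent\emph{(a) Mini-batch schemes.} Friedlander and Schmidt~\cite{fs} let the
batch grow until it covers a finite sum. For variational inequalities with variance
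at most $\nu^2$, the bound $\cO(K+\nu^2D^2/\epsilon^2)$ is known from~\cite{jnt};
see also~\cite{kll}. Exact evaluation of $A$ gives $\cO(mK)$.

\noindent\emph{(b) Finite-sum schemes.} Under \eqref{ms}, Alacaoglu and
Malitsky~\cite{am} obtain $\cO(m+\sqrt m\bar LD^2/\epsilon)$, following
\cite{pb,cjst}. Zhou~\cite{zhou} gives optimal bounds for inclusions under the same
hypothesis. For convex minimization, accelerated methods~\cite{kat,mig,vrada} need
$\tO(m+\sqrt{m\hat LD^2/\epsilon})$ evaluations, where $\hat L$ is at best the
average of the individual Lipschitz constants. With the constants of our example,
these bounds equal those of full-batch methods. For convex quadratics, a trace
argument gives $\hat L\le nL$, and~\cite{lev} goes further for regression. The
example shows that this inequality fails for nonlinear maps. Cutting-plane
methods~\cite{nor} need no smoothness, but their guarantees involve at least of the
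order of $n$ passes. The closest precedent for our sampling weights is the
sparsification of sums of norms in~\cite{jlls}, where the importance of a summand
is estimated from its values at random points.

\noindent\emph{(c) Lower bounds.} The finite-sum bounds of Woodworth and
Srebro~\cite{ws} hold for randomized methods in a dimension that exceeds $m$. Those
of Han, Xie and Zhang~\cite{hxz} cover saddle-point problems and linear-span
methods. Both are expressed through regularity constants of the components. Our
proofs use random rotations as in~\cite{ws}, a randomized chain as
in~\cite{arj}, and a radial term that neutralizes distant queries as
in~\cite{wall}. Hard monotone maps obtained by inverting an operator that contains
a normal cone also appear in~\cite{everest}.

\begin{table}[t]
\centering
\caption{Scenario evaluations needed for an expected gap of $\epsilon$}
\label{tab}
\renewcommand{\arraystretch}{1.4}
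\begin{tabular}{l|l|l|l}
\hline
Scenario maps & Evaluation points & Lower bound (Theorem~\ref{thm:lower}) & Upper bound\\
\hline
arbitrary & anywhere & $\Omega(\min\{mK,K+\nu_2^2D^2/\epsilon^2\})$ & same order (Corollary~\ref{cor:mb})\\
monotone & near $\operatorname{dom}B$ & $\Omega(mK)$ & same order (Corollary~\ref{cor:mb})\\
monotone & anywhere & $\tW(\min\{mK,m+\sqrt{mnK}\})$ & $\tO(\min\{mK,m+\sqrt{mn}\,K\})$ (Theorem~\ref{thm:mono})\\
convex gradients & anywhere & $\tW(m+\sqrt{m\min\{m,n\}K})$ & same up to logarithms (Theorem~\ref{thm:grad})\\
\hline
\end{tabular}

\smallskip
\parbox{0.92\textwidth}{\footnotesize The lower bounds assume $K\ge4000$ and
$n\ge K^3\ln(mK)$, and in rows 2--4 also $\nu_2\ge\sqrt mLD$. The upper bounds are
shown for $\nu_1D\le\nu_2$ in row 1 and for $\nu_1\le\sqrt nL$ in row 3.}
\end{table}

\subsection{Gaps and resolution}
Table~\ref{tab} lists our results and the conditions under which they hold.
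\begin{enumerate}
\item[(i)] \emph{Optimality of mini-batching.} The statistical bound
$\Omega(1/\epsilon^2)$ leaves open whether a method that selects its scenarios can
beat both sampling and full passes. We show that none can, in a dimension that
grows only logarithmically with $m$.
\item[(ii)] \emph{Variance reduction without regular scenarios.} We know of no
earlier speed-up of SVRG type for general nonlinear monotone scenarios whose only
regularity constant is that of the mean. We construct an estimator that behaves as
if \eqref{ms} held around a reference point with $\bar L=\tO(\sqrt nL+\nu_1)$.
\item[(iii)] \emph{The value of infeasible evaluations.} The estimator is
calibrated at distant points. We show that a method confined to a neighborhood of
the domain cannot obtain the speed-up.
\end{enumerate}

\subsection{Outline and contributions}
Section~\ref{sec:back} states the assumptions. Section~\ref{sec:lower} derives the
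four lower bounds from one chain of bounded monotone links.
Section~\ref{sec:upper} builds the estimator, which is the main new tool, and
inserts it into two schemes adapted from the finite-sum literature. Strongly
monotone counterparts appear in Corollary~\ref{cor:strong} and
Theorem~\ref{thm:mono}(b).

\section{Background}\label{sec:back}
Let $\Ball\triangleq\{x:\|x\|\le D\}$, and let $\Pi$ and $\mathcal N_\Ball$ denote
its projection and normal cone. The letters $c$ and $C$ denote positive absolute
constants that may change from line to line. The first two assumptions correspond
to those used for the rate statement in~\cite{cs}.

\begin{assumption}\label{a1}
The mean $A$ is monotone and $L$-Lipschitz on $\R^n$. The map $B$ is maximal
monotone and $\operatorname{dom}B\subseteq\Ball$.
\end{assumption}
\begin{assumption}\label{a2}
For all $x\in\R^n$,
$\frac1m\sum_i\|A_i(x)-A(x)\|^2\le\nu_1^2\|x\|^2+\nu_2^2$.
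\end{assumption}
We consider two further assumptions, the second of which implies the first.
\begin{assumption}\label{a3}
Every $A_i$ is monotone on $\R^n$.
\end{assumption}
\begin{assumption}\label{a4}
Every $A_i$ is the gradient of a differentiable convex function $f_i:\R^n\to\R$.
\end{assumption}

Accuracy is measured by the Fitzpatrick gap function~\cite{bd},
\[
G(x)\triangleq\sup\{\ip{z}{x-y}:\ y\in\operatorname{dom}T,\ z\in T(y)\}.
\]
Under Assumption~\ref{a1}, $T$ is maximal monotone with bounded domain. Hence it
has a zero $x^*$, and $G\ge0$.

A \emph{method with budget $Q$} is a randomized procedure that adaptively selects
at most $Q$ pairs $(i,x)$, observes $A_i(x)$ for each, and returns a point $\hat x$.
It knows $B$ and all constants, and its other computations are free. Drawing
scenarios at random, as in~\cite{cs}, is a special case.

We assume $K\ge1$ and write $\nu\triangleq\nu_1D+\nu_2$. If $A$ is
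$\sigma$-strongly monotone, then $\kappa\triangleq L/\sigma$. A tilde hides powers
of the logarithms of $m$, $n$, $K$ and $2+\nu/(LD)$. In strongly monotone
statements, $\kappa$ and $D^2/\epsilon$ replace $K$ in this list.

\section{Lower Bounds}\label{sec:lower}
We first construct the mean map as a sum of links and then distribute the links
over the scenarios. In this section, $B=\mathcal N_\Ball$.

\subsection{A chain of bounded monotone links}
Fix an integer $p\ge1$, let $\ell\triangleq2p$, and let $v_1,\dots,v_\ell$ be
orthonormal. Set $\delta\triangleq D/(9p^{3/2})$ and take $\theta>0$ with
\begin{align}\label{theta}
324\,p^3\theta^2\le1,\qquad\mbox{that is,}\qquad\theta D\le\delta/2.
\end{align}
Let $h(r)$ equal $1$ on $[0,\frac12]$, $1+\frac12(r-\frac12)^2$ on
$[\frac12,\frac32]$, and $r$ on $[\frac32,\infty)$. The threshold
$\chi(x)\triangleq\delta h(\theta\|x\|/\delta)$ is convex and satisfies
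$\chi(x)\ge\theta\|x\|$. Its gradient is bounded by $\theta$ and is
$(\theta^2/\delta)$-Lipschitz. On $\Ball$, we have $\chi=\delta$ and $\nabla\chi=0$.

Write $[t]$ for the projection of $t\in\R$ onto $[0,\zeta]$. We use two types of
parameters and maps $\Psi:\R^2\to[0,\zeta]^2$:
\begin{align*}
\mbox{type (M):}\quad&\zeta=3p\delta,\quad\phi=(3p-1)\delta,
&&\Psi(u)=\big([u_1],\,[\,2[u_1]+u_2\,]\big),\\
\mbox{type (G):}\quad&\zeta=\delta,\quad\phi=\delta,
&&\Psi(u)=\big([u_1+u_2],\,[u_1+u_2]\big).
\end{align*}
Both maps are $\frac52$-Lipschitz and vanish when $u_1,u_2\le0$. The second is the
gradient of a convex function. The first is monotone. Indeed, if $z=\Psi(u)$, then
$(u_1-z_1,\,u_2+2z_1-z_2)$ is normal to $[0,\zeta]^2$ at $z$. For $z'=\Psi(u')$,
this gives $\ip{z-z'}{u-u'}\ge((z_1-z_1')-(z_2-z_2'))^2$.

For $1\le k<\ell$, define the $k$th link by
\begin{align*}
u^k(x)&\triangleq\big(\ip{v_k}{x}-\chi(x),\ -\ip{v_{k+1}}{x}-\chi(x)\big),
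\qquad z^k(x)\triangleq\Psi(u^k(x)),\\
F_k(x)&\triangleq z_1^k(x)\,(v_k-\nabla\chi(x))-z_2^k(x)\,(v_{k+1}+\nabla\chi(x)).
\end{align*}
Given $\lambda>0$ and $W\ge2\zeta\ell$, the mean map is
\begin{align}\label{mean}
A(x)\triangleq\lambda\Big(-\phi v_1+\sum_{k=1}^{\ell-1}F_k(x)+W\nabla\chi(x)\Big).
\end{align}

\begin{lemma}\label{lem:links}
The following hold.
\begin{enumerate}
\item[(i)] Each $F_k+2\zeta\nabla\chi$ is monotone. For type (G), $F_k$ is a gradient.
\item[(ii)] For every index set $\mathcal K$,
$\|\sum_{k\in\mathcal K}F_k(x)\|^2\le8\zeta^2|\mathcal K|$.
\item[(iii)] $A$ is monotone and $\lambda(10+2W\theta^2/\delta)$-Lipschitz.
\end{enumerate}
If $\chi$ is replaced by the constant $\delta$, these claims hold with the
Lipschitz constant $10\lambda$.
\end{lemma}
\begin{proof}
(i) The coefficient of $\nabla\chi$ in $F_k+2\zeta\nabla\chi$ is
$2\zeta-z^k_1-z^k_2\ge0$. Convexity of $\chi$ therefore gives
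\[
\ip{F_k(x)+2\zeta\nabla\chi(x)}{x-y}\ge
\ip{z^k(x)}{u^k(x)-u^k(y)}+2\zeta(\chi(x)-\chi(y)).
\]
Exchange $x$ and $y$, add, and use the monotonicity of $\Psi$. If
$\Psi=\nabla\psi$, then $F_k=\nabla(\psi\circ u^k)$.

(ii) Stack the $u^k$ and $z^k$ into vectors $u$ and $z$. The Jacobian $u'(x)$ has
norm at most $\sqrt2+\theta\sqrt{2\ell}\le2$. The sum in question is
$u'(x)^{\mathsf T}$ applied to $z(x)$ with the blocks outside $\mathcal K$ set to
zero, and each block has squared norm at most $2\zeta^2$.

(iii) Monotonicity follows from (i) and $W\ge2\zeta\ell$. The map $z$ is
$5$-Lipschitz, and
\[
\sum_k(F_k(x)-F_k(y))=u'(x)^{\mathsf T}(z(x)-z(y))
-\|z(y)\|_1(\nabla\chi(x)-\nabla\chi(y)).
\]
Since $\|z(y)\|_1\le W$, the Lipschitz bound follows. For constant $\chi$, all
terms involving $\nabla\chi$ vanish.
\end{proof}

\begin{lemma}\label{lem:gap}
Suppose $\ip{v_k}{x}\le\theta\|x\|$ for all $k>p$. With either choice of $\chi$,
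\[
G(x)\ge\frac{\lambda D^2}{81p}\ \mbox{ for type (M)},\qquad
G(x)\ge\frac{\lambda D^2}{162p^2}\ \mbox{ for type (G)}.
\]
\end{lemma}
\begin{proof}
Outside $\Ball$, the normal cone makes $G$ infinite. So let $x\in\Ball$, in which
case $\ip{v_k}{x}\le\delta/2$ for $k>p$. We construct a test point
$y=\sum_ks_kv_k$ with $0\le s_k\le6p\delta$. Then $\|y\|^2\le72p^3\delta^2\le D^2$,
so $\chi(y)=\delta$ and $\nabla\chi(y)=0$. The component of $A(y)/\lambda$ along
$v_k$ is $z_1^k-z_2^{k-1}$, with the conventions $z_2^0=\phi$ and $z_1^\ell=0$.

For type (M), take $s_k=(3p+1-k)\delta$ for $k\le p$ and $s_k=(4p+1-2k)\delta$ for
$k\ge p$. Then $z_1^k=s_k-\delta$ and $z_2^k=2s_k-s_{k+1}-3\delta$, as these
numbers lie in $[0,\zeta]$. Hence $A(y)=-\lambda\alpha\sum_{k>p}v_k$ with
$\alpha=2\delta$.

For type (G), let $t_k\triangleq\delta\min\{1,(\ell-k)/p\}$, and take
$s_\ell=\delta$ and $s_k=s_{k+1}+2\delta+t_k$. Then $z_1^k=z_2^k=t_k$, and $A(y)$
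has the same form with $\alpha=\delta/p$.

In both cases, $s_k\ge(1+2(\ell-k))\delta$ for $k>p$, so
$\sum_{k>p}s_k\ge p^2\delta$. Therefore
\[
G(x)\ge\ip{A(y)}{x-y}\ge\lambda\alpha(p^2\delta-p\delta/2)\ge\lambda\alpha p^2\delta/2.
\]
Substituting $\alpha$ and $\delta$ gives the two bounds.
\end{proof}

\subsection{Distributing the links over the scenarios}
Let $1\le N\le m$, and partition $\{1,\dots,m\}$ into $N$ cells of size at least
$m/(2N)$. We assign a random cell $\cC_k$ to each link as follows. Split
$1,\dots,\ell-1$ into consecutive groups of $\lceil N/2\rceil$ indices, the last
possibly shorter. Within each group, draw cells uniformly without replacement,
independently of the other groups. Given its predecessors, $\cC_k$ is uniform over
at least $N/2$ cells. No cell is used more than $2\ell/N+1$ times. Independently,
draw the frame $v_1,\dots,v_\ell$ uniformly.

Let $\xi_{ik}\triangleq m/|\cC_k|$ if $i\in\cC_k$, and $\xi_{ik}\triangleq0$
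otherwise. Let $k(x)$ be the largest $k<\ell$ with $\ip{v_k}{x}>\chi(x)$. If there
is none, set $k(x)=0$, with $F_0\equiv0$ and $\xi_{i0}=1$. Both of the following
families have mean $A$:
\begin{align}
A_i(x)&\triangleq A(x)+\lambda(\xi_{i,k(x)}-1)F_{k(x)}(x),\tag{S1}\\
A_i(x)&\triangleq A(x)+\lambda\sum_{k=1}^{\ell-1}(\xi_{ik}-1)F_k(x).\tag{S2}
\end{align}

\begin{lemma}\label{lem:info}
Suppose $\theta^2=8\ln(mK)/n$, $p\le K/7$, and \eqref{theta} holds. For either
family, a method with budget $Q\le pN/32$ returns, with probability at least $1/2$,
a point with $|\ip{v_k}{\hat x}|\le\theta\|\hat x\|$ for all $k>p$. The same holds
with $\chi\equiv\delta$ if all evaluation points have norm at most $\delta/\theta$.
\end{lemma}
\begin{proof}
Fix the random seed of the method. Keep a counter $j$, initially $1$, and increase
it by one whenever a query $(i,x)$ has $i\in\cC_j$. Stop the run if the counter
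reaches $p+1$. Call a point \emph{typical} if $|\ip{v_k}{x}|\le\theta\|x\|$ for all
$k>j$, where $j$ is the counter when the point is produced.

At a typical query, $|\ip{v_k}{x}|\le\chi(x)$ for $k>j$. Hence $F_k(x)=0$ for
$k>j$, and $k(x)\le j$. If moreover $i\notin\cC_j$, then $F_j$ does not contribute
to $A_i(x)$. This is immediate for (S2). For (S1), $F_j(x)$ cancels if $k(x)=j$,
and otherwise it vanishes because both entries of $u^j(x)$ are nonpositive.

Let $j'$ be the updated counter. The answer to a typical query is thus unchanged if
we replace $F_k$ by zero for $k\ge j'$ and compute $k(x)$ from $v_1,\dots,v_{j'}$
only. Consider the simulated run in which every query is answered in this way. It
agrees with the true run as long as its queries are typical. Its answers depend
only on $v_1,\dots,v_{j'}$ and $\cC_1,\dots,\cC_{j'-1}$.

In the simulated run, condition on the history and on $v_1,\dots,v_j$. Each $v_k$
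with $k>j$ is then uniform on the unit sphere of a subspace of dimension
$n-j\ge n/2$. The spherical cap bound~\cite[Lemma~2.2]{ball} shows that
$|\ip{v_k}{x}|>\theta\|x\|$ has probability at most $2e^{-n\theta^2/4}=2(mK)^{-2}$.
There are at most $Q+1\le2pm$ points, counting the output. So all are typical
except with probability at most $8p^2m(mK)^{-2}<1/6$.

Call stage $j$ the period during which the counter equals $j$. Given the frame and
$\cC_1,\dots,\cC_{j-1}$, the queries of this stage follow a fixed sequence until one
hits $\cC_j$. The stage therefore ends within $N/8$ queries with probability at
most $1/4$. If stages $1,\dots,p$ all end within the budget, then at least $3p/4$
of them are this short. By Markov's inequality, this has probability at most $1/3$.
Outside the two exceptional events, the true run returns a typical point with
$j\le p$.
\end{proof}

\begin{theorem}[\textbf{Lower bounds}]\label{thm:lower}
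Let $n'\triangleq n/\ln(mK)$, and suppose $K\ge4000$ and $n'\ge K^3$. Consider a
method with budget $Q$ that achieves $\E[G(\hat x)]\le\epsilon$ on every instance of
the indicated class. In (b)--(d), suppose also that $\nu_2\ge\sqrt mLD$.
\begin{enumerate}
\item[(a)] Under Assumptions~\ref{a1}--\ref{a2},
$Q\ge c\min\{mK,\ K+\nu_2^2D^2/\epsilon^2\}$.
\item[(b)] Under Assumptions~\ref{a1}--\ref{a3}, if all evaluation points have norm
at most $D\sqrt{n'/K^3}$, then $Q\ge c\,mK$.
\item[(c)] Under Assumptions~\ref{a1}--\ref{a3},
$Q\ge c\min\{mK,\ m+\sqrt{mn'K}\}$.
\item[(d)] Under Assumptions~\ref{a1}, \ref{a2} and~\ref{a4},
$Q\ge c\,(m+\sqrt{m\min\{m,n'\}K})$. Here $n'\ge K^{3/2}$ suffices.
\end{enumerate}
\end{theorem}
\begin{proof}
Let $\theta^2=8/n'$. Each positive value of $p$ chosen below satisfies
\eqref{theta} and $p\le K/7$. If $Q\le pN/32$, then Lemma~\ref{lem:info} and
$G\ge0$ show that some instance has an expected gap of at least half the bound in
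Lemma~\ref{lem:gap}. We choose the parameters so that this exceeds $\epsilon$,
which forces $Q>pN/32$.

(a) Use type (M) and (S1), with $p=\lfloor K/2000\rfloor$, $W=2\zeta\ell$ and
$\lambda=L/12$. The Lipschitz constant is at most $\lambda(10+24p^2\theta^2)\le L$,
and half the gap bound is $LD^2/(1944p)>\epsilon$. The variance is zero if $N=1$.
In general, Lemma~\ref{lem:links}(ii) and $\zeta^2=D^2/(9p)$ bound it by
\[
2N\cdot8\lambda^2\zeta^2=\frac{NL^2D^2}{81p}\le50NL\epsilon .
\]
The choice $N=\max\{1,\min\{m,\lfloor\nu_2^2/(50L\epsilon)\rfloor\}\}$ proves (a).

For (b)--(d), use (S2) with $N=m$ and $W=2\zeta(2\ell+m)$. Then
\[
A_i=\lambda\Big(-\phi v_1+m\sum_{k:\,\cC_k=\{i\}}F_k+W\nabla\chi\Big).
\]
The sum has at most $2\ell/m+1$ terms. By Lemma~\ref{lem:links}(i), $A_i$ is
monotone, and for type (G) it is the gradient of a convex function. By
Lemma~\ref{lem:links}(ii), the variance is at most
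$8m\lambda^2\zeta^2\ell\le2m\lambda^2D^2$. This is below $\nu_2^2$ whenever
$\lambda\le L/12$.

(b) Use type (M) with $\chi\equiv\delta$, and with $p$ and $\lambda$ as in (a).
Lemma~\ref{lem:info} applies because
$\delta/\theta=D\sqrt{n'/(648p^3)}\ge D\sqrt{n'/K^3}$.

(c) Use type (M). The Lipschitz constant is at most
$\lambda(10+12p(4p+m)\theta^2)\le12\lambda(1+pm\theta^2)$. Take
\[
p=\left\lfloor\min\left\{\frac K{4000},\sqrt{\frac K{4000\,m\theta^2}}\right\}\right\rfloor,
\qquad\lambda=\frac L{12(1+pm\theta^2)}.
\]
If $p\ge1$, half the gap bound is $LD^2/(1944(p+p^2m\theta^2))>\epsilon$. Hence
$Q\ge c\min\{mK,\sqrt{mn'K}\}$.

(d) Use type (G). The Lipschitz constant is at most
$\lambda(10+4(4p+m)\theta^2)\le12\lambda(1+m\theta^2)$. Take
\[
p=\left\lfloor\sqrt{\frac K{4000(1+m\theta^2)}}\right\rfloor,
\qquad\lambda=\frac L{12(1+m\theta^2)}.
\]
If $p\ge1$, half the gap bound is $LD^2/(3888p^2(1+m\theta^2))>\epsilon$. Hence
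$Q\ge c\sqrt{m\min\{m,n'\}K}$.

It remains to show $Q>m/2$ in (c) and (d), which also covers the case $p=0$. Let one
uniformly chosen scenario be the constant map $\pm(4m\epsilon/D)e_1$, with a
uniform sign, and let all others be zero. These are gradients with variance at most
$16m\epsilon^2/D^2\le\nu_2^2$, and $G(x)=4\epsilon(1\pm x_1/D)$ on $\Ball$. If
$Q\le m/2$, the method misses the special scenario with probability at least $1/2$.
Its output is then independent of the sign, so its expected gap is at least
$2\epsilon$ overall.
\end{proof}

Some lower limit on the noise is needed in (b)--(d), since otherwise plain
sampling is cheap. Under strong monotonicity, any $\nu_2>0$ will do once the target
error is small.

\begin{corollary}[\textbf{Strongly monotone $A$}]\label{cor:strong}
Suppose $\kappa\ge8000$, $n\ge\kappa^3\ln(m\kappa)$ and
$\sqrt\epsilon\le\min\{D/(2\kappa),\,\nu_2/(\kappa L\sqrt m)\}$. Consider a method
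that achieves $\E[\|\hat x-x^*\|^2]\le\epsilon$ whenever $A$ is $\sigma$-strongly
monotone. Under Assumptions~\ref{a1}--\ref{a2}, its budget is at least $c\,m\kappa$.
For the classes in Theorem~\ref{thm:lower}(c) and (d), the bounds stated there hold
with $\kappa$ in place of $K$.
\end{corollary}
\begin{proof}
Take the instances above with Lipschitz constant $L/2$, radius
$D_0=2\kappa\sqrt\epsilon\le D$ and gap target $\sigma D_0^2$. Then $K=\kappa/2$ and
$\nu_2\ge\sqrt m(L/2)D_0$, so the minimum in (a) is $mK$. All these instances have
$\|A(0)\|\le LD_0/2$, so $G$ is $LD_0$-Lipschitz on the ball of radius $D_0$.

Add $\sigma x$ to every scenario map, and let $x_\sigma$ solve the resulting
problem. Since $-\sigma x_\sigma\in T(x_\sigma)$, monotonicity gives
$G(x_\sigma)\le\sigma\|x_\sigma\|(D_0-\|x_\sigma\|)\le\sigma D_0^2/4$. Run the method
on the modified problem and project its output onto the ball. The expected gap for
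the original problem is at most $\sigma D_0^2/4+LD_0\sqrt\epsilon\le\sigma D_0^2$, so
the lower bounds apply.
\end{proof}

\section{Splitting Schemes with Distant Probes}\label{sec:upper}
The family (S2) hides a steep link in a single scenario. A monotone map cannot
conceal such a link from distant random points unless all scenarios carry the term
$W\nabla\chi$, and that term raises the Lipschitz constant of the mean. We now turn
this observation into an estimator for arbitrary monotone scenarios.

\subsection{Construction of the estimator}
We begin with two inequalities for a single monotone map. The first plays the role
of Korn's inequality: it controls the change of the map across scales by the
scalar quantity $q$.

\begin{lemma}\label{lem:ineq}
Let $H:\R^n\to\R^n$ be monotone with $H(0)=0$, and let
$q(v)\triangleq\ip{H(v)}{v}\ge0$.
\begin{enumerate}
\item[(i)] For all $u,v$, \
$\ip{H(v)+\frac12H(-2v)}{u}\le q(v)+\frac12q(-2v)+\frac32q(u)$.
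\item[(ii)] If $y+y'=2tv$ with $t\ge2$, then
$2q(v)\le q(y)+q(y')+q(-y)+q(-y')$.
\end{enumerate}
\end{lemma}
\begin{proof}
Monotonicity for a pair $(u,v)$ reads
\begin{align}\label{pair}
\ip{H(u)}{v}+\ip{H(v)}{u}\le q(u)+q(v).
\end{align}
For (i), add \eqref{pair} to one half of \eqref{pair} for the pair $(u,-2v)$.

For (ii), let $P\triangleq q(y)+q(y')$ and $P'\triangleq q(-y)+q(-y')$. Summing
\eqref{pair} over the pairs $(y,-y')$, $(-y,y')$ and $(-y,-y')$ gives
$\ip{H(y)}{y'}+\ip{H(y')}{y}\ge-P-2P'$. Hence
\[
2t\ip{H(y)+H(y')}{v}=\ip{H(y)+H(y')}{y+y'}\ge-2P'.
\]
Summing \eqref{pair} over $(y,v)$ and $(y',v)$ gives
$\ip{H(y)+H(y')}{v}+2t\,q(v)\le P+2q(v)$. Together, these yield
$(2t-2)q(v)\le P+P'/t$, which implies the claim.
\end{proof}

Fix an \emph{anchor} $a\in\Ball$ and an integer $J$ with $2^J\ge2m$. Define
\[
H_i(v)\triangleq A_i(a+v)-A_i(a),\qquad q_i(v)\triangleq\ip{H_i(v)}{v}.
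\]
Under Assumptions~\ref{a1} and~\ref{a3},
\begin{align}\label{qmean}
q_i(v)\ge0,\qquad\frac1m\sum_iq_i(v)\le L\|v\|^2,\qquad\mbox{and so}\quad
q_i(v)\le mL\|v\|^2.
\end{align}
For $j=0,\dots,3J$, let $\rho_j\triangleq2^{j-J}D$, and draw $64J$ independent
\emph{probes} $y_{jl}$ uniformly from the sphere of radius $4\sqrt n\rho_j$ centered
at the origin. Compute $A(a)$ and the weights
\[
\Lambda_i\triangleq L+16\sum_{j,l}\frac{q_i(y_{jl})}{\rho_j^2},\qquad
\bar\Lambda\triangleq\frac1m\sum_i\Lambda_i,\qquad
\pi_i\triangleq\frac1{2m}+\frac{\Lambda_i}{2m\bar\Lambda}.
\]
This takes $\cO(J^2)$ passes. By \eqref{qmean}, $\bar\Lambda\le CJ^2nL$ for every
outcome of the probes. Our estimator of $A(x)$ is
\begin{align}\label{est}
g(x)\triangleq A(a)+\frac{A_i(x)-A_i(a)}{m\pi_i},\qquad i\sim\pi .
\end{align}

\begin{lemma}\label{lem:probe}
Let Assumptions~\ref{a1} and~\ref{a3} hold. With probability at least $1-m2^{-J}$,
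the following holds for every $i$. If $h\in\R^n$ and $0\le\beta\le3mL4^JD^2$ satisfy
$\ip{h}{u}\le\beta+\frac32q_i(u)$ for all $u$, then
\[
\|h\|^2\le\tfrac{25}4\Lambda_i(\beta+\Lambda_i\rho_0^2).
\]
\end{lemma}
\begin{proof}
Fix $i$ and $j$, and let $\mu\triangleq\sup_{\|v\|\le\rho_j}q_i(v)$, which is finite
by \eqref{qmean}. Suppose $\mu>0$, and choose $v$ in this ball with
$q_i(v)\ge\mu/2$. Write a probe at scale $j$ as $y=tv+r$ with $r\perp v$. The
variable $Z\triangleq t^2\|v\|^2/(16\rho_j^2)$ has $\E Z=1$ and
$\E Z^2=3n/(n+2)\le3$. By the Paley--Zygmund inequality, $Z\ge1/4$ with probability
at least $3/16$, and then $|t|\ge2$. On this event, Lemma~\ref{lem:ineq}(ii) shows
that $q_i\ge\mu/4$ at one of the four points $\pm tv\pm r$. Each of them has the
same law as $y$, so $q_i(y)\ge\mu/4$ with probability at least $3/64$.

Consequently, $\mu\le4\max_lq_i(y_{jl})\le\Lambda_i\rho_j^2/4$ except with
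probability at most $e^{-3J}$. This is trivial if $\mu=0$. A union bound over $i$
and $j$ costs $m(3J+1)e^{-3J}\le m2^{-J}$. Outside this event,
\[
q_i(u)\le\Lambda_i\|u\|^2\qquad\mbox{whenever }\rho_0\le\|u\|\le\rho_{3J}=4^JD .
\]
Now let $h\ne0$ and $s^2\triangleq\beta/\Lambda_i+\rho_0^2$. Since $\Lambda_i\ge L$,
we have $\rho_0^2\le s^2\le4m4^JD^2\le\rho_{3J}^2$. Taking $u=sh/\|h\|$ gives
$s\|h\|\le\beta+\frac32\Lambda_is^2\le\frac52\Lambda_is^2$, which is the claim.
\end{proof}

\begin{proposition}[\textbf{Variance of the estimator}]\label{prop:var}
Conditionally on the probes, \eqref{est} is unbiased. Let $V(x)$ denote its
conditional variance. There is a number $\eta$, depending on the probes, for which
the following hold for all $x\in\Ball$.
\begin{enumerate}
\item[(a)] Under Assumptions~\ref{a1}--\ref{a3},
\[
V(x)\le M^2\|x-a\|^2+\eta^2,\qquad M\triangleq C(J^2\sqrt nL+\nu_1),\qquad
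\E[\eta^2]\le C2^{-J}(n^2L^2D^2+m\nu^2).
\]
\item[(b)] Under Assumptions~\ref{a1} and~\ref{a4}, let $f\triangleq\frac1m\sum_if_i$
and $\cD(a,x)\triangleq f(a)-f(x)-\ip{A(x)}{a-x}$. Then
\[
V(x)\le M'\cD(a,x)+\eta^2,\qquad M'\triangleq CJ^2nL,\qquad
\E[\eta^2]\le C2^{-J}(n^2+m^2)L^2D^2.
\]
\end{enumerate}
\end{proposition}
\begin{proof}
For a family $h=(h_i)$ of vectors, define the norm
$\|h\|_\pi^2\triangleq\frac1m\sum_i\|h_i\|^2/(m\pi_i)$. Let $v\triangleq x-a$, so that
$\|v\|\le2D$, and let $H(v)\triangleq(H_i(v))_i$. Unbiasedness is immediate, and
$V(x)\le\|H(v)\|_\pi^2$. We use
$1/(m\pi_i)\le\min\{2,\,2\bar\Lambda/\Lambda_i\}$. Call the probes \emph{good} if the
conclusion of Lemma~\ref{lem:probe} holds.

(a) Assumption~\ref{a2} at $a$ and $a+u$ gives, for all $u$ and all probes,
\begin{align}\label{crude}
\|H(u)\|_\pi\le\sqrt2\big((L+\nu_1)\|u\|+2\nu\big)\le2(L+\nu_1)\|u\|+3\nu .
\end{align}
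We apply this bound at a large multiple of $v$, where the term $3\nu$ is
negligible. Let $v^k\triangleq(-2)^kv$ and $h^k\triangleq H(v^k)+\frac12H(v^{k+1})$.
Telescoping gives
\begin{align}\label{tele}
H(v)=\sum_{k=0}^{J-1}\left(-\tfrac12\right)^kh^k+\left(-\tfrac12\right)^JH(v^J).
\end{align}
Let $\beta_{ik}\triangleq q_i(v^k)+\frac12q_i(v^{k+1})$. By \eqref{qmean}, its mean
over $i$ is at most $3L4^k\|v\|^2$, so $\beta_{ik}\le3mL4^JD^2$ for $k<J$. For good
probes, Lemmas~\ref{lem:ineq}(i) and~\ref{lem:probe} give
$\|h_i^k\|^2\le\frac{25}4\Lambda_i(\beta_{ik}+\Lambda_i\rho_0^2)$. Therefore
\[
\|h^k\|_\pi^2\le\tfrac{25}2\bar\Lambda\big(3L4^k\|v\|^2+\bar\Lambda\rho_0^2\big).
\]
Inserting this and \eqref{crude} into \eqref{tele}, we obtain
\[
\|H(v)\|_\pi\le\big(7J\sqrt{L\bar\Lambda}+2L+2\nu_1\big)\|v\|
+2^{-J}\big(8\bar\Lambda D+3\nu\big).
\]
Since $\bar\Lambda\le CJ^2nL$, the variance bound holds with
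$\eta^2=2\cdot4^{-J}(8\bar\Lambda D+3\nu)^2$. For the other probes, \eqref{crude} gives
it with $\eta^2=18\nu^2$. These have probability at most $m2^{-J}$, and
$J^42^{-J}\le C$, so the bound on $\E[\eta^2]$ follows.

(b) Let $\varphi_i(u)\triangleq f_i(a+u)-f_i(a)-\ip{A_i(a)}{u}$. This function is
convex, has gradient $H_i$, and satisfies $0\le\varphi_i\le q_i$. Put
$\beta_i\triangleq q_i(v)-\varphi_i(v)$. Then $0\le\beta_i\le4mLD^2$, and the mean of
the $\beta_i$ is $\cD(a,x)\le4LD^2$. Convexity gives
\[
\ip{H_i(v)}{u}\le\beta_i+\varphi_i(u)\le\beta_i+q_i(u)\qquad\forall u .
\]
For good probes, Lemma~\ref{lem:probe} yields
$V(x)\le\frac{25}2\bar\Lambda(\cD(a,x)+\bar\Lambda\rho_0^2)$. For all probes,
$q_i(u)\le mL\|u\|^2$ yields $\|H_i(v)\|^2\le4mL\beta_i$, and so
$V(x)\le32mL^2D^2$. Take $\eta^2=\frac{25}2\bar\Lambda^2\rho_0^2$ for good probes and
$\eta^2=32mL^2D^2$ otherwise.
\end{proof}

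\subsection{Convergence analysis under monotone scenario maps}
We combine the mini-batch step of~\cite{cs} with the anchoring device
of~\cite{am}. The scheme runs in epochs of $S$ steps and starts from $x_0=a\in\Ball$:
\begin{align}\tag{\textbf{a-SMFBS}}
\begin{aligned}
\bar x_k&:=(1-\tfrac1S)x_k+\tfrac1Sa,\\
y_k&:=(\mathbf I+\gamma B)^{-1}(\bar x_k-\gamma g_k),\\
x_{k+1}&:=\Pi\big(y_k-\gamma(g_k'-g_k)\big).
\end{aligned}
\end{align}
Here $g_k$ and $g_k'$ are averages of $N$ independent estimates of $A(\bar x_k)$ and
$A(y_k)$, respectively. After each epoch, the anchor becomes the average of the $S$
points $x_{k+1}$ just produced, and the estimator is rebuilt. After $K'$ steps,
where $K'$ is a multiple of $S$, the output is
$\hat x\triangleq\frac1{K'}\sum_{k<K'}y_k$. All of these points lie in $\Ball$.

\begin{proposition}[\textbf{Rate statements}]\label{prop:rate}
Let Assumption~\ref{a1} hold. Suppose that the estimator of each epoch is unbiased
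on $\Ball$ with variance at most $M^2\|x-a\|^2+\eta^2$, where $M$ is a constant and
$\E[\eta^2]\le\bar\eta^2$. Let $\gamma=1/(3L)$ and $N\ge\max\{1,2SM^2/L^2\}$.
\begin{enumerate}
\item[(a)] If $x_0=0$, then
$\E[G(\hat x)]\le\frac{9LD^2}{2K'}+\frac{4\bar\eta^2}{3LN}$.
\item[(b)] If $A$ is $\sigma$-strongly monotone, then
$\E[\|\hat x-x^*\|^2]\le\frac{3\kappa}{K'}\|x_0-x^*\|^2+\frac{4\bar\eta^2}{3L\sigma N}$.
\end{enumerate}
\end{proposition}
\begin{proof}
Let $w_k\triangleq g_k-A(\bar x_k)$, $w_k'\triangleq g_k'-A(y_k)$ and
$b_k\triangleq(\bar x_k-y_k)/\gamma-g_k\in B(y_k)$. Then $x_{k+1}=\Pi(\tilde x_k)$ with
$\tilde x_k\triangleq\bar x_k-\gamma(g_k'+b_k)$. For $u\in\Ball$, we have
\begin{align*}
2\gamma\ip{g_k'+b_k}{y_k-u}
&=\|\bar x_k-u\|^2-\|\tilde x_k-u\|^2-\|\bar x_k-y_k\|^2+\|\tilde x_k-y_k\|^2,\\
\|\bar x_k-u\|^2&\le(1-\tfrac1S)\|x_k-u\|^2+\tfrac1S\|a-u\|^2-\tfrac1S\|\bar x_k-a\|^2,\\
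\|\tilde x_k-y_k\|^2&\le\tfrac13\|\bar x_k-y_k\|^2+3\gamma^2(\|w_k\|^2+\|w_k'\|^2),
\end{align*}
and $\|x_{k+1}-u\|\le\|\tilde x_k-u\|$. Define
\[
R_k\triangleq\tfrac1S\|\bar x_k-a\|^2+\tfrac23\|\bar x_k-y_k\|^2,\qquad
\Phi(x,a)\triangleq(1-\tfrac1S)\|x-u\|^2+\|a-u\|^2 .
\]
By convexity and the choice of the next anchor, the terms
$(1-\frac1S)\|x_k-u\|^2+\frac1S\|a-u\|^2-\|x_{k+1}-u\|^2$ sum over an epoch to at most
the decrease of $\Phi$. Summing over all epochs gives
\begin{align}\label{sum}
2\gamma\sum_k\ip{A(y_k)+b_k}{y_k-u}\le2\|x_0-u\|^2
+\sum_k\Big(2\gamma\ip{w_k'}{u-y_k}+3\gamma^2(\|w_k\|^2+\|w_k'\|^2)-R_k\Big).
\end{align}
Next, $\|\bar x_k-a\|^2+\|y_k-a\|^2\le3\|\bar x_k-a\|^2+2\|\bar x_k-y_k\|^2\le3SR_k$.
Since $12\gamma^2SM^2\le N$, the variance hypothesis gives
\begin{align}\label{absorb}
4\gamma^2\E[\|w_k\|^2+\|w_k'\|^2]\le\E[R_k]+8\gamma^2\bar\eta^2/N .
\end{align}

(a) For $z\in T(u)$, monotonicity bounds the left side of \eqref{sum} from below by
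$2\gamma K'\ip{z}{\hat x-u}$. On the right side, we use
$2\gamma\ip{\sum_kw_k'}{u}\le D^2+\gamma^2\|\sum_kw_k'\|^2$. Take the supremum over
$(u,z)$ and then expectations. The $w_k'$ are martingale differences, so
$\E\ip{w_k'}{y_k}=0$ and $\E\|\sum_kw_k'\|^2=\sum_k\E\|w_k'\|^2$. With \eqref{absorb},
we obtain $2\gamma K'\E[G(\hat x)]\le3D^2+8K'\gamma^2\bar\eta^2/N$.

(b) For $u=x^*$, the left side of \eqref{sum} is at least
$2\gamma\sigma K'\|\hat x-x^*\|^2$. Take expectations and use \eqref{absorb}.
\end{proof}

For $S=1$ and uniform sampling, the scheme is that of~\cite{cs} with a constant
batch and a projection onto $\Ball$. This gives the following bound, which is known
in substance~\cite{jnt,kll}. It matches Theorem~\ref{thm:lower}(a) when
$\nu_1D\le\nu_2$, and it matches Theorem~\ref{thm:lower}(b).

\begin{corollary}[\textbf{Capped mini-batches}]\label{cor:mb}
Under Assumptions~\ref{a1}--\ref{a2}, $\E[G(\hat x)]\le\epsilon$ is attained with
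$\cO(\min\{mK,\,K+\nu^2D^2/\epsilon^2\})$ evaluations, all at points of $\Ball$.
\end{corollary}
\begin{proof}
Apply Proposition~\ref{prop:rate}(a) with $S=1$, $M=0$, $\bar\eta=\nu$,
$K'=\lceil9K\rceil$ and $N=1+\lceil3\nu^2/(L\epsilon)\rceil$. If $N\ge m$, evaluate $A$
exactly instead.
\end{proof}

\begin{theorem}[\textbf{Monotone scenario maps}]\label{thm:mono}
Let Assumptions~\ref{a1}--\ref{a3} hold, in any dimension $n$.
\begin{enumerate}
\item[(a)] A point with $\E[G(\hat x)]\le\epsilon$ can be computed with $\cO(K)$
resolvents and
\[
\tO\big(m+\sqrt m\,(\sqrt n+\nu_1/L)\,K\big)\quad\mbox{evaluations.}
\]
\item[(b)] If $A$ is $\sigma$-strongly monotone and $\epsilon\le D^2$, a point with
$\E[\|\hat x-x^*\|^2]\le\epsilon$ can be computed with
$\cO(\kappa\log(2D^2/\epsilon))$ resolvents and
$\tO(m+\sqrt m\,(\sqrt n+\nu_1/L)\,\kappa)$ evaluations.
\end{enumerate}
\end{theorem}
\begin{proof}
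(a) In Proposition~\ref{prop:var}(a), choose $J=\cO(\log(mnK(2+\nu/(LD))))$ so that
$\bar\eta^2\le L\epsilon/4$. We may assume $M\ge L$. If $M\ge\sqrt mL$, then exact
evaluation costs $\cO(mK)\le\cO(\sqrt mMK/L)$, which suffices. Otherwise, run
(\textbf{a-SMFBS}) from $x_0=0$ with the estimator \eqref{est} and
\[
S=\min\{\lceil9K\rceil,\lceil\sqrt mL/M\rceil\},\qquad
N=\lceil2SM^2/L^2\rceil,\qquad K'=S\lceil9K/S\rceil .
\]
Proposition~\ref{prop:rate}(a) gives $\E[G(\hat x)]\le\epsilon$, and $K'=\cO(K)$.
Since $NS\le3S^2M^2/L^2\le12m$, an epoch costs $\cO(J^2m)$ evaluations, including
the probes. There are $\cO(1+KM/(\sqrt mL))$ epochs, so the total is
$\cO(J^4(m+\sqrt m(\sqrt n+\nu_1/L)K))$.

(b) Use the same parameters with $\kappa$ in place of $K$, and choose $J$ so that
$\bar\eta^2\le L\sigma\epsilon/6$. By Proposition~\ref{prop:rate}(b), one run turns a
mean-squared error $r$ into at most $r/2+\epsilon/4$. Start from $0$ and perform
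$\lceil\log_2(2D^2/\epsilon)\rceil$ runs, each from the preceding output.
\end{proof}

\subsection{Convergence analysis under gradient scenario maps}
Proposition~\ref{prop:var}(b) bounds the variance by the Bregman distance that
appears in accelerated finite-sum methods~\cite{kat}. We use the coupling
of~\cite{mig} with weights of the kind used in~\cite{vrada}. The map $B$ remains a
general maximal monotone operator.

Set $\Gamma_1:=1/(2L)$ and $z_0=a_1:=(\mathbf I+\Gamma_1B)^{-1}(-\Gamma_1A(0))$. In
epoch $e\ge1$, build the estimator at $a_e$ and let
\[
\gamma_e:=\sqrt{\Gamma_e/(2LS)},\qquad\Gamma_{e+1}:=\Gamma_e+S\gamma_e,\qquad
\tau_e:=S\gamma_e/\Gamma_{e+1}.
\]
Then perform $S$ steps of
\begin{align}\tag{\textbf{acc-SFBS}}
x_k:=(1-\tau_e)a_e+\tau_ez_k,\qquad
z_{k+1}:=(\mathbf I+\gamma_eB)^{-1}(z_k-\gamma_eg_k),\qquad
y_k:=(1-\tau_e)a_e+\tau_ez_{k+1},
\end{align}
where $g_k$ averages $N$ independent estimates of $A(x_k)$. The index $k$ runs
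across epochs. The next anchor $a_{e+1}$ is the average of the $S$ points $y_k$.
Again, all points lie in $\Ball$.

\begin{theorem}[\textbf{Gradient scenario maps}]\label{thm:grad}
Under Assumptions~\ref{a1} and~\ref{a4}, in any dimension $n$, a point with
$\E[G(\hat x)]\le\epsilon$ can be computed with
$\tO(m+\sqrt{m\min\{m,n\}K})$ evaluations. The hidden logarithms involve only $m$,
$n$ and $K$.
\end{theorem}
\begin{proof}
Take $N=\lceil M'/L\rceil$ and $S=\lceil m/N\rceil$. If $N\ge m$, use the exact value
$g_k=A(x_k)$. Fix $u$ and $b\in B(u)$, and let
$U(x)\triangleq f(x)-f(u)+\ip{b}{x-u}$. By convexity, $G(x)$ is at most the supremum of
$U(x)$ over all such pairs $(u,b)$.

Consider one step, drop the index $e$, and let $w_k\triangleq g_k-A(x_k)$. Smoothness
and convexity of $f$ give the first inequality below, and monotonicity of $B$ gives
the second:
\begin{align*}
f(y_k)&\le(1-\tau)\big(f(a)-\cD(a,x_k)\big)+\tau\big(f(u)+\ip{A(x_k)}{z_{k+1}-u}\big)
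+\tfrac{L\tau^2}2\|z_{k+1}-z_k\|^2,\\
\ip{g_k+b}{z_{k+1}-u}&\le\tfrac1{2\gamma}\big(\|z_k-u\|^2-\|z_{k+1}-u\|^2-\|z_{k+1}-z_k\|^2\big).
\end{align*}
We also have $L\tau\gamma=\Gamma_e/(2\Gamma_{e+1})\le\frac12$ and
$\ip{w_k}{z_k-z_{k+1}}\le\gamma\|w_k\|^2+\frac1{4\gamma}\|z_{k+1}-z_k\|^2$. Combine
these bounds, multiply by $\Gamma_{e+1}/S$, and use $\Gamma_e/S=2L\gamma^2$:
\[
\tfrac{\Gamma_{e+1}}SU(y_k)\le\tfrac{\Gamma_e}SU(a)
+\tfrac12\big(\|z_k-u\|^2-\|z_{k+1}-u\|^2\big)
+\gamma\ip{w_k}{u-z_k}+\gamma^2\big(\|w_k\|^2-2L\cD(a,x_k)\big).
\]
The same computation with $\tau=1$ and no noise applies to the initial step and
gives $\Gamma_1U(a_1)\le\frac12(\|u\|^2-\|z_0-u\|^2)$.

Sum over the epochs $e<E$, using the convexity of $U$. Bound
$\ip{\sum\gamma w_k}{u}$ by $\frac12D^2+\frac12\|\sum\gamma w_k\|^2$, take the supremum
over $(u,b)$, and take expectations. This yields
\[
\Gamma_E\,\E[G(a_E)]\le D^2+\sum_{e<E}\ \sum_{k\mbox{\scriptsize\ in epoch }e}
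\gamma_e^2\,\E\big[\tfrac32\|w_k\|^2-2L\cD(a_e,x_k)\big].
\]
Let $\bar\eta^2$ be the bound on $\E[\eta^2]$ in Proposition~\ref{prop:var}(b). Then
$\E\|w_k\|^2\le L\,\E[\cD(a_e,x_k)]+\bar\eta^2$. Since
$S\gamma_e^2\le\Gamma_E/(2L)$, we conclude that
\[
\E[G(a_E)]\le D^2/\Gamma_E+E\bar\eta^2/L .
\]

The numbers $t_e\triangleq2L\Gamma_e/S$ satisfy $t_1=1/S$ and
$t_{e+1}=t_e+\sqrt{t_e}$. They at least double while $t_e\le1$, and afterwards
$\sqrt{t_e}$ grows by at least $1/3$ per epoch. Hence $\Gamma_E\ge2D^2/\epsilon$ for
some $E\le3+\log_2S+6\sqrt{K/S}$. A choice $J=\cO(\log(2mnK))$ makes
$E\bar\eta^2/L\le\epsilon/2$. Each epoch costs $\cO(J^2m)$ evaluations, and
$1/S\le\min\{1,CJ^2n/m\}$. The claim follows with $\hat x=a_E$.
\end{proof}

\noindent\textbf{Remark.} Three consequences and limitations deserve mention.

\noindent(a) \emph{An explicit separation.} Let $K\ge4000$ be an integer, and take
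$n=K^4$, $m=K^6$, $\nu_1=0$ and $\nu_2=\sqrt mLD$. Under the hypotheses of~\cite{cs},
every method needs $\Omega(K)$ passes. With monotone scenarios, so does every method
whose evaluation points have norm at most $D\sqrt{K/(7\ln K)}$. The scheme of
Theorem~\ref{thm:mono} needs $\cO(\log^4K)$ passes.

\noindent(b) \emph{What is not tight.} Suppose $\nu_1\le\sqrt nL$ and the conditions of
Theorem~\ref{thm:lower}(c) hold. That bound matches Corollary~\ref{cor:mb} for
$m\le n/K$ and Theorem~\ref{thm:mono} for $m\ge nK^2$, up to logarithms. In between,
the bounds differ by a further factor of at most $\sqrt K$, which we have not
removed. No such factor remains for gradient scenarios.

\noindent(c) \emph{Parameters.} The schemes use $L$, $D$ and $\epsilon$.
Theorem~\ref{thm:mono} also uses $\nu_1$ and $\nu_2$, and $\sigma$ in part (b). Its cost
depends on $\nu_2$ only logarithmically. We have not optimized the constants or the
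logarithmic factors, and we make no claim about practical performance.

\section{Concluding remarks}
In high dimension and with $\nu_1D\le\nu_2$, mini-batch splitting capped at a full
pass has the optimal order under the hypotheses of Cui and Shanbhag. Monotone
scenario maps change the problem once the scenarios outnumber the variables. Each
scenario then inherits enough regularity from the mean to support variance
reduction, and a few evaluations at distant random points reveal how to sample it.
For gradient scenarios, the resulting bound is optimal up to logarithms in the
regime of Theorem~\ref{thm:lower}(d). The exact complexity for general monotone
scenarios with $n/K<m<nK^2$ remains open.

\begin{thebibliography}{99}
\bibitem{cs} S.~Cui and U.~V. Shanbhag, ``Variance-reduced splitting schemes for
monotone stochastic generalized equations,'' arXiv:2008.11348, 2020.
\bibitem{tseng} P.~Tseng, ``A modified forward-backward splitting method for maximal
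monotone mappings,'' \emph{SIAM J. Control Optim.}, vol.~38, pp.~431--446, 2000.
\bibitem{svrg} R.~Johnson and T.~Zhang, ``Accelerating stochastic gradient descent
using predictive variance reduction,'' in \emph{NeurIPS}, 2013.
\bibitem{fs} M.~P. Friedlander and M.~Schmidt, ``Hybrid deterministic-stochastic
methods for data fitting,'' \emph{SIAM J. Sci. Comput.}, vol.~34, pp.~A1380--A1405, 2012.
\bibitem{jnt} A.~Juditsky, A.~Nemirovski, and C.~Tauvel, ``Solving variational
inequalities with stochastic mirror-prox algorithm,'' \emph{Stochastic Systems},
vol.~1, pp.~17--58, 2011.
\bibitem{kll} G.~Kotsalis, G.~Lan, and T.~Li, ``Simple and optimal methods for
stochastic variational inequalities, I: operator extrapolation,'' arXiv:2011.02987, 2020.
\bibitem{am} A.~Alacaoglu and Y.~Malitsky, ``Stochastic variance reduction for
variational inequality methods,'' in \emph{COLT}, 2022. arXiv:2102.08352.
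\bibitem{pb} B.~Palaniappan and F.~Bach, ``Stochastic variance reduction methods for
saddle-point problems,'' in \emph{NeurIPS}, 2016.
\bibitem{cjst} Y.~Carmon, Y.~Jin, A.~Sidford, and K.~Tian, ``Variance reduction for
matrix games,'' in \emph{NeurIPS}, 2019.
\bibitem{zhou} Q.~Zhou, ``Optimal oracle complexity for finite-sum monotone
inclusions,'' arXiv:2610.05038, 2026.
\bibitem{kat} Z.~Allen-Zhu, ``Katyusha: The first direct acceleration of stochastic
gradient methods,'' \emph{J. Mach. Learn. Res.}, vol.~18, 2018.
\bibitem{mig} K.~Zhou, F.~Shang, and J.~Cheng, ``A simple stochastic variance reduced
algorithm with fast convergence rates,'' in \emph{ICML}, 2018.
\bibitem{vrada} C.~Song, Y.~Jiang, and Y.~Ma, ``Variance reduction via accelerated dual
averaging for finite-sum optimization,'' in \emph{NeurIPS}, 2020.
\bibitem{lev} N.~Agarwal, S.~Kakade, R.~Kidambi, Y.~T. Lee, P.~Netrapalli, and
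A.~Sidford, ``Leverage score sampling for faster accelerated regression and ERM,''
in \emph{ALT}, 2020.
\bibitem{nor} A.~Nemirovski, S.~Onn, and U.~G. Rothblum, ``Accuracy certificates for
computational problems with convex structure,'' \emph{Math. Oper. Res.}, vol.~35,
pp.~52--78, 2010.
\bibitem{jlls} A.~Jambulapati, J.~R. Lee, Y.~P. Liu, and A.~Sidford, ``Sparsifying sums
of norms,'' in \emph{FOCS}, 2023.
\bibitem{ws} B.~Woodworth and N.~Srebro, ``Tight complexity bounds for optimizing
composite objectives,'' in \emph{NeurIPS}, 2016. arXiv:1605.08003.
\bibitem{hxz} Y.~Han, G.~Xie, and Z.~Zhang, ``Lower complexity bounds of finite-sum
optimization problems: The results and construction,'' arXiv:2103.08280, 2021.
\bibitem{arj} Y.~Arjevani, Y.~Carmon, J.~C. Duchi, D.~J. Foster, N.~Srebro, and
B.~Woodworth, ``Lower bounds for non-convex stochastic optimization,''
\emph{Math. Program.}, vol.~199, pp.~165--214, 2023.
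\bibitem{wall} S.~Bubeck, Q.~Jiang, Y.~T. Lee, Y.~Li, and A.~Sidford, ``Complexity of
highly parallel non-smooth convex optimization,'' in \emph{NeurIPS}, 2019.
\bibitem{everest} M.~Rudomanov, I.~Fomin, A.~V. Gasnikov, and F.~S. Stonyakin,
``Descending Everest, Part III: Oracle complexity of monotone variational
inequalities with $(L_0,L_1)$-Lipschitz operators,'' arXiv:2611.20296, 2026.
\bibitem{bd} J.~M. Borwein and J.~Dutta, ``Maximal monotone inclusions and Fitzpatrick
functions,'' \emph{J. Optim. Theory Appl.}, vol.~171, pp.~757--784, 2016.
\bibitem{ball} K.~Ball, ``An elementary introduction to modern convex geometry,'' in
\emph{Flavors of Geometry}. Cambridge University Press, 1997, pp.~1--58.
\end{thebibliography}
\end{document}
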